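# Kernel Alignment is Topologically Invariant Only in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

Local similarity measures such as Manifold-approximated Kernel Alignment (MKA) are meant to recognize two representations that place the same inputs on one manifold in two different shapes. We determine how far any kernel can go toward this goal. Our results cover every score that is an inner product of normalized features of the two point clouds, including MKA, centered kernel alignment with any symmetric kernel, and mutual nearest-neighbor overlap. On every closed manifold of dimension $d\ge2$, a score that tends to one for all diffeomorphisms also tends to one for independent samples. In dimension one, MKA separates the two cases perfectly. We then find the exact trade-off. For maps whose derivative has normalized singular values $a$, the best worst-case gain over the independent baseline is $\Xi(a)=\int_{S^{d-1}}|a\theta|^{-d/2}\,d\theta$. The upper bound holds at every sample size. It is attained in the limit, for all $a$ at once, by giving the $r$-th neighbor the weight $r^{-1/2}$. We also compute the limits of MKA and of mutual nearest-neighbor overlap, and show that both measure conformal distortion.

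## 1 Introduction

Kernel alignment compares two representations of the same inputs through the cosine of two kernel matrices. Its best-known form, centered kernel alignment (CKA) (Kornblith et al., 2019), can change sharply under deformations that leave the data's structure intact (Davari et al., 2023). Islam et al. (2026) addressed this with MKA, which aligns the directed, locally calibrated neighbor graphs of UMAP (McInnes et al., 2018).

Their experiments test two requirements. Topologically equivalent representations, such as a Swiss-roll and an S-curve, should score high. Representations whose correspondence has been lost should score low. MKA does well on both tests, and its authors propose effective resistance, diffusion distance and $\alpha$-decaying kernels as further candidates. Their Swiss-roll and S-curve, however, are curves. Can some kernel meet both requirements on surfaces and in higher dimensions? If not, which kernel comes closest?

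We answer both questions.

1. **No kernel meets both requirements.** On every closed manifold of dimension at least two, there is a random diffeomorphism of bounded distortion that no kernel score can tell from a fresh sample, up to an error $\varepsilon$ in expectation. The same random map works for all scores and all sample sizes (Theorem 4.1).
2. **The loss has an exact value.** No kernel score can guarantee a gain larger than $\Xi(a)$ under distortion $a$ (Theorem 4.3). A rank-based kernel attains this value on every manifold and for every density (Theorem 4.6).
3. **Existing scores measure conformal distortion.** As the neighborhood size grows, MKA and mutual nearest-neighbor overlap converge to explicit integrals, which equal one exactly for conformal maps (Theorem 4.5). Every diffeomorphism of curves is conformal, which accounts for the Swiss-roll experiment.

The bound is severe in moderate dimension. On a 40-dimensional manifold, doubling half of the directions and halving the others can reduce the gain of every kernel score below $0.015$.

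Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 discusses their scope. The proofs are in the appendix.

## 2 Related Works

The closest impossibility result that we know is Theorem 1 of Kornblith et al. (2019). It says that an index invariant under invertible linear maps cannot distinguish representations of rank $n$ on $n$ samples. That argument needs at least as many dimensions as samples, so it does not apply to a fixed manifold with many samples. Jansson et al. (2020) rule out exact shear invariance for semi-local features of convolutional networks. Our bounds allow approximate invariance and assume no locality.

Mutual nearest-neighbor overlap was popularized by Huh et al. (2024), and Gröger et al. (2026) calibrate such scores against a null pairing. Shi et al. (2026) conjecture that, at fixed $k$, the overlap tends to one for conformal maps and to a value in $(0,1)$ for other smooth maps. Theorem 4.5 proves the counterpart for $k\to\infty$, with a formula. Cayco-Gajic and Pellegrino (2026) compare representations directly through the singular values that enter our formulas. Rank weights appear in Wang et al. (2020), and comparisons of neighborhoods of different sizes in Venna and Kaski (2001) and Lee and Verleysen (2009). We know of no earlier optimality theorem for a kernel in this setting.

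Our tools come from the theory of expansion. Spectral gaps are a classical obstruction to embeddings in Hilbert space (Linial et al., 1995). Linear maps of tori have such gaps (Margulis, 1973; Gabber and Galil, 1981; Furman and Shalom, 1999). The weighted estimate in the proof of Theorem 4.3 follows that line of work and Herz (1970). Mixing by random diffeomorphisms has been studied through the motion of two points (Dolgopyat et al., 2004; Blumenthal et al., 2023) and through essential spectral gaps (DeWitt and Dolgopyat, 2025). We give a direct two-point estimate and pass to any number of points with an inequality of Haagerup (1985).

## 3 Kernel Scores

A *representation* is a compact connected $d$-dimensional $C^1$ submanifold $M$ of a Euclidean space, with a probability measure $\mu$ of continuous positive density $p$. Boundary and corners are allowed, and $M$ is *closed* if it has neither. A *deformation* is a $C^1$ diffeomorphism $f$ from $M$ onto another such submanifold. We take
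$$X=(x_1,\dots,x_n)\sim\mu^{\otimes n},\qquad Y=f(X),\qquad Y'=f(X'),$$
where $X'$ is an independent copy of $X$ and $f$ acts on each point. The pair $(X,Y')$ models lost correspondence.

We assume that the distances from one sample to the others are almost surely distinct, in both $X$ and $Y$. This holds for real-analytic submanifolds, and it is needed only for the limits of the neighbor-based scores.

A *kernel score* on $n$ samples is a function
$$s(X,Y)=\langle\Phi(X),\Phi(Y)\rangle,$$
where $\Phi$ is a Borel map from $n$-point configurations to the unit ball of a real separable Hilbert space $\mathcal H$. Its *baseline* and *gain* are
$$b_s(f)=\mathbb E\,s(X,Y'),\qquad \Delta_s(f)=\mathbb E\,s(X,Y)-b_s(f).$$
A score that meets both requirements has gain close to one.

Let $H=I-\frac1n\mathbf 1\mathbf 1^\top$. CKA with any symmetric kernel matrix $K$ is the kernel score with $\Phi=HKH/\|HKH\|_F$. Representational similarity analysis, with Pearson or Spearman correlation, is also a kernel score.

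Two further examples are central. Let $r_{ij}\in\{1,\dots,n-1\}$ be the rank of $x_j$ by Euclidean distance from $x_i$, and put $N_t(i)=\{j\ne i:r_{ij}\le t\}$. Primes denote the same objects for $Y$. Mutual nearest-neighbor overlap is
$$\operatorname{mKNN}_k=\frac1{nk}\sum_i|N_k(i)\cap N_k'(i)|,$$
and its feature is the adjacency matrix divided by $\sqrt{nk}$. For $3\le k<n$, MKA uses $\Phi=KH/\|KH\|_F$ with
$$K_{ii}=1,\qquad K_{ij}=\exp\Big(-\frac{|x_i-x_j|-\rho_i}{\sigma_i}\Big)\mathbf 1[r_{ij}\le k]\quad(j\ne i).\tag{1}$$
Here $\rho_i$ is the nearest-neighbor distance and $\sigma_i$ is fixed by $\sum_{j\ne i}K_{ij}=\log_2k$. Whenever $K$ and $L$ have all row sums equal to $D$, one has (Islam et al., 2026)
$$\langle KH,LH\rangle=\langle K,L\rangle-D^2.\tag{2}$$

The *distortion* $a_x$ of $f$ at $x$ is the diagonal matrix of singular values of $Df_x$, in decreasing order, divided by their geometric mean. Thus $\det a_x=1$, and $f$ is conformal exactly when $a_x\equiv I$. With $d\theta$ the uniform probability on $S^{d-1}$, define
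$$\Xi(a)=\int|a\theta|^{-d/2}\,d\theta .$$
This is a spherical function of $\mathrm{SL}_d(\mathbb R)$, and for $d=2$ it is Harish-Chandra's function. Since $\int|a\theta|^{-d}d\theta=1/\det a=1$, Cauchy–Schwarz gives $\Xi(a)\le1$, with equality only for $a=I$.

## 4 The Limits of Kernel Alignment

We begin with a fixed manifold. The deformations in the first theorem map it onto itself and preserve the density, so they change only the correspondence.

**Theorem 4.1 (Deformation imitates lost correspondence).** *Let $M$ be smooth and closed, with $d\ge2$ and smooth density. There is a constant $C$ with the following property. For every $\varepsilon\in(0,\frac12]$ there is a random smooth $\mu$-preserving diffeomorphism $f$ of $M$, isotopic to the identity, with $f$ and $f^{-1}$ both $\varepsilon^{-C}$-Lipschitz, such that*
$$|\mathbb E_f\,\Delta_s(f)|\le\varepsilon\,\big(1-\mathbb E\,s(X,X')\big)$$
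*for every $n$ and every kernel score $s$ on $n$ samples.*

**Corollary 4.2 (Dimension dichotomy).**

*(i) Let $(M,\mu)$ be as in Theorem 4.1 and let $(s_n)$ be kernel scores. If $s_n(X,f(X))\to1$ in probability for every smooth $\mu$-preserving diffeomorphism $f$, then $s_n(X,X')\to1$ in probability. Moreover, for every sequence $(s_n)$ and every $\varepsilon>0$, a single such $f$ satisfies $\liminf_n\Delta_{s_n}(f)\le\varepsilon$.*

*(ii) If $d=1$ and $k\to\infty$, then the gain of MKA tends to one for every deformation.*

The content of Theorem 4.1 is that the law of $f$ does not depend on $n$. However many samples we draw, a diffeomorphism of bounded distortion does almost as much damage as drawing new ones. An invariant kernel score can still compare, say, estimated Betti numbers, but it cannot detect the correspondence.

The next theorem gives the sharp dependence on the distortion.

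**Theorem 4.3 (Universal ceiling).** *Let $d\ge2$ and let $a$ be a distortion matrix. There is a random deformation $f$ between uniformly sampled flat $d$-tori, analytically and isometrically embedded in $\mathbb R^{d(d+3)}$, with $a_x\equiv a$, such that*
$$\mathbb E_f\,|\Delta_s(f)|\le\Xi(a)\,\big(1-|\mathbb E_f\,b_s(f)|\big)$$
*for every $n$ and every kernel score $s$ on $n$ samples.*

Both theorems remain true when $\Phi$ also depends, measurably, on the manifold from which its argument was drawn. They therefore cover kernels built from exact geodesic or diffusion distances. A better approximation of the manifold cannot remove the obstruction.

The Procrustes similarity (Williams et al., 2021) is not defined as an inner product, but a similar bound applies to it. Let $P,Q$ be the centered Gram matrices of $X,Y$, scaled to trace one. This similarity equals the nuclear norm $F(X,Y)=\|P^{1/2}Q^{1/2}\|_1$ (Harvey et al., 2024).

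**Corollary 4.4 (Procrustes similarity).** *Averaging over the samples and the deformation of Theorem 4.3,*
$$\big(\mathbb E\,F(X,Y)\big)^2\le\Xi(a)+\mathbb E\,F(X,Y').$$
*For the deformation of Theorem 4.1, the same holds with $\varepsilon$ in place of $\Xi(a)$.*

### 4.1 Interpretation of MKA

To place the existing scores relative to the ceiling, define
$$A_\infty(a)=\int\max\{1,|a\theta|\}^{-d}\,d\theta,\qquad A_1(a)=\int\Big(\frac{1+|a\theta|}2\Big)^{-d}d\theta .$$

**Theorem 4.5 (Limits of MKA and mKNN).** *Fix a representation and a deformation, and let $n,k\to\infty$ with $k<n$. Then, in probability,*
$$\operatorname{MKA}_k(X,Y)\to\int A_1(a_x)\,d\mu(x),\qquad \operatorname{MKA}_k(X,Y')\to0.$$
*If also $k/n\to0$, then*
$$\operatorname{mKNN}_k(X,Y)\to\int A_\infty(a_x)\,d\mu(x),\qquad\operatorname{mKNN}_k(X,Y')\to0.$$

The functions $A_\infty$, $A_1$ and $\Xi$ have the same form. They use the maximum, the arithmetic mean and the geometric mean of $1$ and $|a\theta|$. Hence
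$$A_\infty(a)<A_1(a)<\Xi(a)<1\qquad(a\ne I),$$
while all three equal one at $a=I$. So MKA tends to one exactly for conformal maps. Its limit does not depend on how fast $k$ grows, which agrees with the insensitivity to $k$ observed by Islam et al.

### 4.2 An Optimal Kernel

Define the *rank kernel* by
$$K_{ii}=1,\qquad K_{ij}=r_{ij}^{-1/2}\,\mathbf 1[r_{ij}\le k]\quad(j\ne i),\tag{3}$$
and let $\operatorname{rMKA}_k$ be the kernel score with $\Phi=KH/\|KH\|_F$. This kernel has the three design properties required by Islam et al. It is supported on directed neighborhoods, its row sums are equal, and each row changes by $(k+1)^{-1/2}$ in $\ell_1$ when $k$ increases by one. It has no bandwidth, and the choice $k=n-1$ removes the last hyperparameter.

**Theorem 4.6 (The rank kernel attains the ceiling).** *Fix a representation and a deformation, and let $n,k\to\infty$ with $k<n$. Then, in probability,*
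$$\operatorname{rMKA}_k(X,Y)\to\int\Xi(a_x)\,d\mu(x),\qquad\operatorname{rMKA}_k(X,Y')\to0.$$

**Corollary 4.7 (Exact minimax gain).** *For $d\ge2$ and every distortion matrix $a$,*
$$\sup_{(s_n)}\ \inf_{(M,\mu,f):\ a_x\equiv a}\ \liminf_{n\to\infty}\Delta_{s_n}(f)=\Xi(a).$$
*The supremum is over sequences of kernel scores, and rMKA attains it for all $d$ and $a$ simultaneously.*

In particular, suppose that the gain of some kernel score converges to $\int\psi(a_x)\,d\mu$ for all deformations. Then $\psi\le\Xi$, so the limiting gain of rMKA is at least as large on every manifold and for every deformation. The exponent $1/2$ in (3) spreads the squared weight evenly over the logarithmic scales of rank, so a neighbor whose rank is multiplied by a bounded factor still contributes.

The ceiling comes from the inner-product form of the score. The samples themselves contain enough information, as the classical comparison of two neighborhood sizes shows.

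**Proposition 4.8 (Escaping the ceiling).** *Let $k\to\infty$, $k'/k\to\infty$ and $k'/n\to0$. For every deformation, the score $\frac1{nk}\sum_i|N_k(i)\cap N'_{k'}(i)|$ tends in probability to one on $(X,Y)$ and to zero on $(X,Y')$.*

## 5 Examples

The following formulas make the bounds explicit.

**Proposition 5.1 (Values of the ceiling).** *Let $d\ge2$ and $a=\operatorname{diag}(e^{\ell_1},\dots,e^{\ell_d})$ with $\sum_j\ell_j=0$.*

*(i) We have*
$$\Xi(a)=\frac{\int_{\mathbb R}\prod_j\cosh(u+\ell_j)^{-1/2}\,du}{\int_{\mathbb R}\cosh(u)^{-d/2}\,du}.$$
*In particular, $\Xi(a^{-1})=\Xi(a)$.*

*(ii) Suppose that half of the entries of $a$ equal $\sqrt\kappa$ and half equal $1/\sqrt\kappa$, with $\kappa\ge1$. Then $\Xi(a)$ decreases in $\kappa$, and*
$$\Big(\frac{2\sqrt\kappa}{1+\kappa}\Big)^{d/2}\le\Xi(a)\le\Big(\frac{2\sqrt\kappa}{1+\kappa}\Big)^{d/2-1}.$$

*(iii) As $\ell\to0$, the loss $1-A_\infty(a)$ has order $|\ell|$, while*
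$$1-\Xi(a)=\frac{d\,|\ell|^2}{4(d+2)}+O(|\ell|^3),\qquad 1-A_1(a)=\frac{(d+1)|\ell|^2}{4(d+2)}+O(|\ell|^3).$$

### 5.1 Curves and Surfaces

The Swiss-roll and the standard S-curve of Islam et al. are $C^1$ arcs. By Theorem 4.5, their MKA tends to one as $n,k\to\infty$.

Now multiply both arcs by the same interval to obtain surfaces. The natural correspondence is still a diffeomorphism. Its condition number is $\sqrt{1+z^2}>4$, where $z\in[3\pi/2,9\pi/2]$ is the angle along the roll. In dimension two, Gauss's formula for the arithmetic–geometric mean gives $\Xi(a)=1/\operatorname{AGM}(\sqrt\kappa,1/\sqrt\kappa)$, which is about $0.892$ at $\kappa=4$. The limit of MKA for the two surfaces is therefore below $0.9$.

### 5.2 Small Distortion and High Dimension

For small distortion, Proposition 5.1(iii) shows that MKA loses only $1+1/d$ times the unavoidable amount. Mutual nearest-neighbor overlap loses at first order.

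In high dimension, every kernel score is fragile. For $d=40$ and $\kappa=4$, part (ii) gives $\Xi(a)\le0.8^{19}<0.015$. For MKA and mKNN, the limiting score is this small on every manifold on which such a distortion occurs throughout. A score near the baseline is thus compatible with two representations being diffeomorphic through a map with condition number four.

## 6 Discussion and Conclusions

A kernel score cannot be both topologically invariant and sensitive to correspondence once the dimension exceeds one. Conformal invariance is achievable, and $\Xi$ gives the exact price of departing from it. A measure of topological equivalence must leave the inner-product form, for example as in Proposition 4.8.

The results have limits.

- Theorem 4.1 is proved for closed manifolds, such as spheres. We do not prove it for manifolds with boundary or for Gaussian clouds.
- The sharp constant in Theorem 4.3 is a worst case over manifolds. A global score may exceed it on a particular pair.
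- Scores that are not inner products of one feature map, such as CKNNA and representation topology divergence, are not covered.
- Theorems 4.5 and 4.6 concern noiseless data and growing $k$. Their error terms include $1/\log k$, so convergence may be slow. We have run no experiments and make no claim about benchmark performance.

It remains open to find the best kernel at a fixed $k$, and the sharp constant on a fixed manifold.

## Appendix

Appendix A proves the statements in the order of their appearance. Appendix B constructs the embeddings used in Theorem 4.3. We write $B_r$ for the open ball of radius $r$ about the origin of $\mathbb R^d$, and $v_d$ for the volume of $B_1$. The constants $c,C$ may change from line to line.

## A Proofs

**Lemma A.1 (Two-point Poincaré inequality).** *Let $(M,\mu)$ be as in Theorem 4.1, and let $\mathcal G$ be the group of smooth $\mu$-preserving diffeomorphisms isotopic to the identity. There are a constant $C_0$ and a random $g\in\mathcal G$, with $g$ and $g^{-1}$ uniformly Lipschitz, such that*
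$$\operatorname{Var}(\varphi)\le C_0\,\mathbb E_g\|\varphi-\varphi\circ(g\times g)\|^2\qquad\text{for all }\varphi\in L^2(\mu\otimes\mu).$$

*Proof.* **Step 1: affine maps in a chart.** Every point has a chart in which $\mu$ is Lebesgue measure: in any chart, replace the first coordinate by the integral of the density along it. Fix one such chart and rescale it to contain $B_{20}$. In it, $\mu$ is a constant multiple of Lebesgue measure.

Let $V$ be a divergence-free field on $\mathbb R^d$ that is constant ($q=0$) or linear ($q=1$). The antisymmetric matrix
$$\Psi_{ij}(z)=\frac{V_i(z)z_j-V_j(z)z_i}{d+q-1}$$
satisfies $\sum_j\partial_j\Psi_{ij}=V_i$. For a smooth cutoff $\chi$, the field with components $\sum_j\partial_j(\chi\Psi_{ij})$ is divergence-free and compactly supported. It equals $V$ on any open set where $\chi=1$.

Draw $A$ from normalized Haar measure on
$$\mathcal A=\{A\in\mathrm{SL}_d(\mathbb R):\|A\|\le5,\ \|A^{-1}\|\le5\},$$
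and independently draw $w$ uniformly from $B_6$. Write $A=e^We^S$ measurably, with $S$ symmetric and traceless, $W$ antisymmetric and $\|W\|\le\pi$. Take $\chi=1$ on $B_{17}$ with support in $B_{18}$. Compose the time-one flows of the cut-off versions of $Sz$, $Wz$ and $w$, in that order. The result $g_0\in\mathcal G$ equals $z\mapsto Az+w$ on $B_2$. The maps $g_0^{\pm1}$ are uniformly Lipschitz.

**Step 2: a local inequality.** Use the coordinates $(x,v)$ for the pair $(x,x+v)$, and put $\psi(x,v)=\varphi(x,x+v)$. On $B_1\times B_1$, the map $g_0\times g_0$ acts by $(x,v)\mapsto(Ax+w,Av)$.

Since $d\ge2$, the map $A\mapsto Ae_1$ is a submersion from $\mathrm{SL}_d(\mathbb R)$ onto $\mathbb R^d\setminus\{0\}$. Each $y$ with $1/4\le|y|\le4$ is the image of an interior point of $\mathcal A$, namely a rotation times $\operatorname{diag}(|y|,|y|^{-1},1,\dots,1)$. By compactness, the law of $Ae_1$ dominates a positive multiple of Lebesgue measure on this annulus. By rotation invariance, $Av$ has the law of $|v|Ae_1$. Also, given $A$ and $x\in B_1$, the point $Ax+w$ has density at least $c$ on $B_1$.

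Let $S_j=\{2^{-j-1}\le|v|<2^{-j}\}$ for $j\ge0$. The last paragraph shows that, for $(x,v)\in B_1\times S_j$, the law of $(Ax+w,Av)$ dominates $c$ times the uniform law on $B_1\times S_{j+1}$. Here $c$ does not depend on $j$, $x$ or $v$.

Take independent $Z_j$ uniform on $B_1\times S_j$, and put $e_j=\|\psi(Z_j)-\psi(Z_{j+1})\|_{L^2}$. Then
$$\mathcal E:=\mathbb E\|\varphi-\varphi\circ(g_0\times g_0)\|^2\ge c\sum_{j\ge0}2^{-jd}e_j^2 .$$
Let $m=\mathbb E\psi(Z_0)$. Independence gives $\|\psi(Z_0)-m\|_{L^2}\le e_0$, and so $\|\psi(Z_j)-m\|_{L^2}\le2\sum_{i\le j}e_i$. Young's inequality for convolution with the summable sequence $2^{-jd/2}$ gives
$$\sum_j2^{-jd}\Big(\sum_{i\le j}e_i\Big)^2\le C\sum_i2^{-id}e_i^2\le C\mathcal E .$$
The left side controls the integral of $(\psi-m)^2$ over $B_1\times B_1$. With $\Omega=B_{1/2}$, we obtain
$$\int_{\Omega\times\Omega}(\varphi-m)^2\,d\mu\,d\mu\le C\mathcal E.\tag{4}$$

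**Step 3: covering all pairs.** The group $\mathcal G$ is transitive on ordered pairs of distinct points (compare Boothby, 1969). Indeed, the cut-off translations of Step 1 can move any point to any nearby point while being supported in a prescribed neighborhood. So the orbits are open, and the set of pairs of distinct points is connected because $d\ge2$.

Consequently every pair, including a pair on the diagonal, is mapped into $\Omega\times\Omega$ by some element of $\mathcal G$. By compactness, finitely many sets $(h_l\times h_l)^{-1}(\Omega\times\Omega)$ with $h_l\in\mathcal G$ cover $M\times M$. Each $h_l$ preserves $\mu$, so
$$\|\varphi-m\|^2\le\sum_l\Big(2\|\varphi-\varphi\circ(h_l\times h_l)\|^2+2\int_{\Omega\times\Omega}(\varphi-m)^2\,d\mu\,d\mu\Big).$$
Let $g=g_0$ with probability $1/2$, and otherwise let $g$ be a uniformly chosen $h_l$. The lemma now follows from (4). ∎

The next lemma is a case of Haagerup's (1985) Cauchy–Schwarz inequality. We include its proof.

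**Lemma A.2 (Tensor inequality).** *Let $U,V$ be random orthogonal operators on real separable Hilbert spaces, with any joint law. Then $\|\mathbb E\,U\otimes V\|^2\le\|\mathbb E\,U\otimes U\|$.*

*Proof.* Identify tensors with Hilbert–Schmidt operators, so that $U\otimes V$ acts by $T\mapsto UTV^*$. Let $\|T\|_2=\|S\|_2=1$. The singular value decomposition gives $T=T_1T_2$ with $T_1=|T^*|^{1/2}$ and $T_2^*T_2=|T|$. Factor $S=S_1S_2$ in the same way. Then
$$|\langle UTV^*,S\rangle|=\big|\operatorname{tr}\big[(S_1UT_1)(T_2V^*S_2^*)\big]\big|\le\|S_1UT_1\|_2\,\|T_2V^*S_2^*\|_2 .$$
The square of the second factor is $\operatorname{tr}(|S|\,V|T|V^*)\le1$. The square of the first is $\langle U|T^*|U^*,|S^*|\rangle$. By Jensen's inequality,
$$|\mathbb E\langle UTV^*,S\rangle|^2\le\big\langle(\mathbb E\,U\otimes U)|T^*|,|S^*|\big\rangle\le\|\mathbb E\,U\otimes U\|.\qquad∎$$

**Proof of Theorem 4.1.** Take $g$ from Lemma A.1. Replace it by $g^{-1}$ with probability $1/2$, which does not change the right side of the inequality. Then replace it by the identity with probability $1/2$, which at most doubles $C_0$.

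Write $U_g\varphi=\varphi\circ g$ on $L^2(\mu)$. The operator $\Pi=\mathbb E\,U_g\otimes U_g$ is now self-adjoint and nonnegative, and
$$\mathbb E\|\varphi-\varphi\circ(g\times g)\|^2=2\langle\varphi,(I-\Pi)\varphi\rangle .$$
By Lemma A.1, $\Pi$ has norm at most some $\gamma\in(0,1)$ on functions of mean zero. These include $L^2_0\otimes L^2_0$, where $L_0^2$ is the mean-zero subspace of $L^2(\mu)$.

Let $f$ be the composition of $T=\lceil2\log\varepsilon/\log\gamma\rceil$ independent copies of $g$. Then $f^{\pm1}$ are $\varepsilon^{-C}$-Lipschitz, and $\mathbb E\,U_f\otimes U_f=\Pi^T$ has norm at most $\varepsilon^2$ on $L^2_0\otimes L^2_0$.

The mean-zero subspace of $L^2(\mu^{\otimes n};\mathcal H)$ is the orthogonal sum
$$\bigoplus_{i=1}^n\ (\mathbb R\mathbf 1)^{\otimes(i-1)}\otimes L^2_0\otimes L^2(\mu)^{\otimes(n-i)}\otimes\mathcal H .$$
Composition with $f$ preserves each summand. On each it acts as $U_f|_{L^2_0}\otimes V_f$ for an orthogonal operator $V_f$. By Lemma A.2, its expectation has norm at most $\varepsilon$ on every summand, and hence on the sum.

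Finally, put $\Phi_0=\Phi-\mathbb E\Phi(X)$ and $b=\mathbb E\,s(X,X')=\|\mathbb E\Phi(X)\|^2$. Since $f$ preserves $\mu$, we have $b_s(f)=b$ and $\Delta_s(f)=\langle\Phi_0,\Phi_0\circ f\rangle_{L^2}$. Therefore
$$|\mathbb E_f\Delta_s(f)|\le\varepsilon\|\Phi_0\|^2_{L^2}\le\varepsilon(1-b).\qquad∎$$

**Proof of Corollary 4.2.** Put $b_n=\mathbb E\,s_n(X,X')$. Theorem 4.1 with $\varepsilon=1/2$ gives
$$1-\mathbb E_f\mathbb E\,s_n(X,f(X))\ge(1-b_n)/2 .$$
Under the hypothesis, the left side tends to zero by bounded convergence. So $b_n\to1$, and $s_n\le1$ yields $s_n(X,X')\to1$ in probability.

For any sequence of scores, Fatou's lemma and Theorem 4.1 give $\mathbb E_f\liminf_n\Delta_{s_n}(f)\le\varepsilon$. Some $f$ therefore satisfies this bound.

Part (ii) follows from Theorem 4.5, because $a_x=1$ when $d=1$. ∎

**Proof of Theorem 4.3.** The space $\mathrm{SL}_d(\mathbb R)/\mathrm{SL}_d(\mathbb Z)$ of lattices of covolume one carries an $\mathrm{SL}_d(\mathbb R)$-invariant probability measure (Siegel, 1945). Draw $\Lambda$ from it. Independently, let $g=RaR'$, where $R,R'$ are independent and uniform on $\mathrm{SO}(d)$. By invariance, $(g\Lambda,g)$ has the same law as $(\Lambda,g)$.

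Let $\iota_\Lambda:\mathbb R^d/\Lambda\to\mathbb R^{d(d+3)}$ be the isometric embeddings of Appendix B. The matrix $g$ induces a diffeomorphism $\mathbb R^d/\Lambda\to\mathbb R^d/g\Lambda$ that preserves the uniform measures. Set $f=\iota_{g\Lambda}\circ g\circ\iota_\Lambda^{-1}$. Its distortion is $a$ everywhere.

Expand the feature map in a Fourier series on $(\mathbb R^d/\Lambda)^n$, with coefficients in the complexification of $\mathcal H$:
$$\Phi(\iota_\Lambda x_1,\dots,\iota_\Lambda x_n)=\sum_{\xi\in(\Lambda^*)^n}c(\Lambda,\xi)\,e^{2\pi i\sum_j\xi_j\cdot x_j}.$$
Here $\Lambda^*$ is the dual lattice, and $\sum_\xi\|c(\Lambda,\xi)\|^2\le1$. We have $(g\Lambda)^*=g^{-\top}\Lambda^*$. So the coefficient of $\Phi(Y)$ at $\xi$, as a function of the $x_j$, is $c(g\Lambda,g^{-\top}\xi)$. Parseval's identity gives
$$b_s(f)=\langle c(\Lambda,0),c(g\Lambda,0)\rangle,\qquad\Delta_s(f)=\sum_{\xi\ne0}\langle c(\Lambda,\xi),c(g\Lambda,g^{-\top}\xi)\rangle .$$

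For $\xi\ne0$, let $\hat\xi$ be the unit vector in the direction of the first nonzero $\xi_j$. If $\eta=g^{-\top}\xi$, the first nonzero entry of $\eta$ has the same index, and so $|g^\top\hat\eta|=|g^{-\top}\hat\xi|^{-1}$. Apply
$$|\langle c,c'\rangle|\le\tfrac12\big(\tau\|c\|^2+\tau^{-1}\|c'\|^2\big)$$
to each term, with $\tau=|g^{-\top}\hat\xi|^{-d/2}$. This gives
$$2|\Delta_s(f)|\le\sum_{0\ne\xi\in(\Lambda^*)^n}|g^{-\top}\hat\xi|^{-d/2}\|c(\Lambda,\xi)\|^2+\sum_{0\ne\eta\in((g\Lambda)^*)^n}|g^{\top}\hat\eta|^{-d/2}\|c(g\Lambda,\eta)\|^2 .$$

In the first sum, condition on $\Lambda$. Each weight then has expectation $\Xi(a^{-1})$, which equals $\Xi(a)$ by Proposition 5.1(i). In the second sum, condition on $g\Lambda$, which is independent of $g$. Each weight then has expectation $\Xi(a)$. Since $g\Lambda$ and $\Lambda$ have the same law,
$$\mathbb E_f|\Delta_s(f)|\le\Xi(a)\,\mathbb E\sum_{\xi\ne0}\|c(\Lambda,\xi)\|^2\le\Xi(a)\big(1-\mathbb E\|c(\Lambda,0)\|^2\big).$$
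Finally, Cauchy–Schwarz gives $|\mathbb E_fb_s(f)|\le\mathbb E\|c(\Lambda,0)\|^2$. ∎

**Proof of Corollary 4.4.** The function $s=\operatorname{tr}(P^{1/2}Q^{1/2})$ is a kernel score with $\Phi=P^{1/2}$, and $0\le s\le F$. Hölder's inequality for Schatten norms gives
$$F\le\|P^{1/4}\|_4\,\|P^{1/4}Q^{1/4}\|_2\,\|Q^{1/4}\|_4=\sqrt s .$$
Hence
$$(\mathbb EF(X,Y))^2\le\mathbb E\,s(X,Y)\le\Xi(a)+\mathbb E\,s(X,Y')\le\Xi(a)+\mathbb EF(X,Y').$$
The argument with Theorem 4.1 is the same. ∎

For the limit theorems we study the first row. Condition on $x_1=x$, an interior point of $M$. Write $a=a_x$, and let $J$ be the product of the singular values of $Df_x$. For a sequence $t\to\infty$ with $t/n\to0$, put
$$h=\Big(\frac{t}{nv_dp(x)}\Big)^{1/d},\qquad u_j=\frac{|x_j-x|}h,\qquad u_j'=\frac{|f(x_j)-f(x)|}{J^{1/d}h}\qquad(2\le j\le n).$$

**Lemma A.3 (Local law of large numbers).** *Let $\psi$ be Borel with $|\psi(u,u')|\le Ce^{-c\min(u,u')}$, and continuous at $(|z|,|az|)$ for almost every $z\in\mathbb R^d$. Then, in probability,*
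$$\frac1t\sum_j\psi(u_j,u_j')\to\frac1{v_d}\int_{\mathbb R^d}\psi(|z|,|az|)\,dz .$$

*Proof.* By compactness, $f$ is bi-Lipschitz for Euclidean distances, and $\mu\{y:|y-x|\le r\}\le Cr^d$ for all $r$. Hence $|\psi(u_j,u_j')|\le Ce^{-cu_j}$. Summing over unit shells, the terms with $u_j>R$ contribute at most $C\sum_{m\ge\lfloor R\rfloor}(m+1)^de^{-cm}$ to the expectation, uniformly in $n$.

Near $x$, parametrize $M$ as a graph over its tangent space, with axes along the right singular vectors of $Df_x$. At the point with coordinate $hz$, the pair $(u,u')$ tends to $(|z|,|az|)$, and the density tends to $p(x)$. Also $(n-1)p(x)h^d/t\to1/v_d$. Dominated convergence on bounded sets, followed by $R\to\infty$, gives convergence of the expectation.

The terms are independent, and the shell estimate applied to $\psi^2$ bounds the variance by $C/t$. ∎

**Lemma A.4 (Overlap of two neighborhoods).** *Let $O(t,\lambda)=t^{-1}|N_t(1)\cap N'_{\lambda t}(1)|$. Then $O(t,\lambda)\le\min\{1,\lambda\}$. For fixed $\lambda>0$, in probability,*
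$$O(t,\lambda)\to\omega(\lambda):=\int\min\{1,\lambda|a\theta|^{-d}\}\,d\theta .$$

*Proof.* The bound follows from $|N_t|\le t$. Since $\det a=1$, Lemma A.3 shows that $t^{-1}\#\{j:u_j\le r\}$ and $t^{-1}\#\{j:u_j'\le r\}$ both tend to $r^d$.

Fix a small $\delta>0$. With probability tending to one, $N_t(1)$ lies between the sets $\{j:u_j\le1\mp\delta\}$, and $N'_{\lambda t}(1)$ lies between the sets $\{j:u_j'\le\lambda^{1/d}\mp\delta\}$. Apply Lemma A.3 to the two intersections and let $\delta\to0$. The limit is
$$v_d^{-1}\operatorname{vol}\{z:|z|\le1,\ |az|^d\le\lambda\},$$
which equals $\omega(\lambda)$ in polar coordinates. ∎

We pass from one row to the whole score by the following *averaging step*. Suppose that $R_1,\dots,R_n$ are uniformly bounded row statistics, equivariant under relabeling. Suppose also that, given $x_1=x$, we have $R_1\to G(x)$ in probability for almost every $x$. Then $\mathbb E|R_i-G(x_i)|\to0$, at the same rate for all $i$. By the law of large numbers, $\frac1n\sum_iR_i\to\int G\,d\mu$ in probability.

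**Proof of Theorem 4.5.** For mKNN, use Lemma A.4 with $t=k$ and $\lambda=1$, and average. On independent samples, exchangeability gives the expectation $k/(n-1)$, which tends to zero.

For MKA, take $t=\log_2k$. Then $t\to\infty$, $t/n\to0$ and $k/t\to\infty$. Let $K,L$ be the kernels (1) for $X,Y$. With $u_*=\min_ju_j$ and $\varsigma_n=\sigma_1/h$,
$$K_{1j}=e^{-(u_j-u_*)/\varsigma_n}\,\mathbf 1[r_{1j}\le k].$$
The same formula holds for $L$ with primed quantities.

Lemma A.3 gives $u_*,u_*'\to0$. For fixed $R$, it also shows that only $O(t)=o(k)$ indices have $u_j\le R$ or $u_j'\le R$, with probability tending to one. On this event, the truncations at rank $k$ affect only terms with $\max(u_j,u_j')>R$. In each exponential sum below, the contribution of these terms tends to zero as $n\to\infty$ and then $R\to\infty$, again by Lemma A.3.

Thus, for fixed $\varsigma>0$,
$$\frac1t\sum_je^{-(u_j-u_*)/\varsigma}\,\mathbf 1[r_{1j}\le k]\to\frac1{v_d}\int e^{-|z|/\varsigma}dz=d!\,\varsigma^d .$$
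The left side increases in $\varsigma$ and equals one at $\varsigma=\varsigma_n$. Hence $\varsigma_n\to\varsigma_*=(d!)^{-1/d}$ in probability. Since $\det a=1$, also $\varsigma_n'\to\varsigma_*$.

The weights are monotone in the bandwidths. We may therefore bracket them using $\varsigma_*\pm\delta$, apply Lemma A.3, and let $\delta\to0$. This gives
$$\frac1t\sum_{j\ne1}K_{1j}L_{1j}\to\frac1{v_d}\int e^{-(|z|+|az|)/\varsigma_*}dz=\int(1+|a\theta|)^{-d}d\theta=2^{-d}A_1(a).$$
In the same way, $t^{-1}\sum_{j\ne1}K_{1j}^2$ and $t^{-1}\sum_{j\ne1}L_{1j}^2$ tend to $2^{-d}$. All three statistics lie in $[0,1]$, so the averaging step applies.

The diagonal contributes $n=o(nt)$ to each inner product, and $D^2=(1+t)^2=o(nt)$. Equation (2) now gives the limit of $\operatorname{MKA}_k(X,Y)$.

If instead $L$ is built from $Y'$, it is independent of $K$. By exchangeability, each off-diagonal entry of either matrix has mean $(D-1)/(n-1)$. So
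$$\mathbb E\langle K,L\rangle=n+\frac{n(D-1)^2}{n-1},\tag{5}$$
which is $o(nt)$. Since $\langle K,L\rangle\ge0$ and the denominator behaves as before, the score tends to zero in probability. ∎

**Proof of Theorem 4.6.** Let $K,L$ be the kernels (3) for $X,Y$, and let $H_k=\sum_{r\le k}1/r\sim\log k$. Then
$$\langle K,K\rangle=\langle L,L\rangle=n(1+H_k),\qquad D\le1+2\sqrt k .$$
In particular, $D^2=O(n)$. By (2), the denominator of the score is asymptotic to $n\log k$. For independent samples, the expectation (5) is $O(n)$, which proves the second limit.

For the first limit, put
$$w(r)=(r^{-1/2}-k^{-1/2})_+=\frac12\int_1^kt^{-3/2}\,\mathbf 1[r\le t]\,dt .$$
The vectors $(K_{1j})_{j\ne1}$ and $(w(r_{1j}))_{j\ne1}$ are at Euclidean distance one, and both have norm at most $\sqrt{H_k}$. The same holds for $L$. Therefore
$$\sum_{j\ne1}K_{1j}L_{1j}=\frac14\int_1^k\!\!\int_1^k(tt')^{-3/2}\,|N_t(1)\cap N'_{t'}(1)|\,dt'\,dt+O(\sqrt{\log k}).$$
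Substituting $t'=\lambda t$ and $t=k^\tau$, we obtain
$$\frac1{\log k}\sum_{j\ne1}K_{1j}L_{1j}=\frac14\int_0^1\!\!\int_0^\infty\lambda^{-3/2}\,O(k^\tau,\lambda)\,\mathbf 1[1\le\lambda k^\tau\le k]\,d\lambda\,d\tau+o(1),$$
where $O(\cdot,\cdot)$ is the overlap of Lemma A.4.

Fix $\tau\in(0,1)$ and $\lambda>0$. Then $k^\tau\to\infty$, $k^\tau/n\to0$, and the indicator is eventually one. By Lemma A.4 and boundedness, $O(k^\tau,\lambda)\to\omega(\lambda)$ in $L^1$. The integrand is dominated by the integrable function $\lambda^{-3/2}\min\{1,\lambda\}$. So the double integral, with its factor $\frac14$, converges in $L^1$ to $\frac14\int_0^\infty\lambda^{-3/2}\omega(\lambda)\,d\lambda$.

For $q>0$,
$$\frac14\int_0^\infty\lambda^{-3/2}\min\{1,\lambda/q\}\,d\lambda=q^{-1/2}.$$
Taking $q=|a\theta|^d$ and integrating over $\theta$ shows that the limit is $\Xi(a)$. The row statistic is bounded by $H_k/\log k$, so the averaging step and (2) finish the proof. ∎

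**Proof of Corollary 4.7.** Theorem 4.6 and bounded convergence show that the gain of rMKA tends to $\Xi(a)$ whenever $a_x\equiv a$.

Conversely, the random deformation of Theorem 4.3 does not depend on $n$. For any sequence of kernel scores, Fatou's lemma gives $\mathbb E_f\liminf_n\Delta_{s_n}(f)\le\Xi(a)$. Some deformation with $a_x\equiv a$ therefore satisfies this bound. ∎

**Proof of Proposition 4.8.** For each fixed $\lambda$, the statistic of the first row is eventually at least $O(k,\lambda)$, and it is always at most one. Choose $\lambda\ge\|a_x\|^d$, so that $\omega(\lambda)=1$. Lemma A.4 and the averaging step give the first limit. On independent samples, the expectation is $k'/(n-1)\to0$. ∎

**Proof of Proposition 5.1.** (i) For a standard Gaussian vector $Z$, polar coordinates give $\mathbb E|aZ|^{-d/2}=\Xi(a)\,\mathbb E|Z|^{-d/2}$. Also,
$$\mathbb E|aZ|^{-d/2}=\frac1{\Gamma(d/4)}\int_0^\infty t^{d/4-1}\,\mathbb Ee^{-t|aZ|^2}dt=\frac1{\Gamma(d/4)}\int_0^\infty t^{d/4-1}\prod_j(1+2te^{2\ell_j})^{-1/2}dt .$$
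Substitute $2t=e^{2u}$ and use $\sum_j\ell_j=0$. The result is a constant depending only on $d$, times $\int\prod_j\cosh(u+\ell_j)^{-1/2}du$. Dividing by the case $a=I$ gives the formula. The substitution $u\mapsto-u$ gives the symmetry.

(ii) Put $\beta=\frac12\log\kappa$. The integrand in the numerator is $(\cosh^2\beta+\sinh^2u)^{-d/4}$, which decreases in $\beta$. Under the substitution $\sinh u=\cosh\beta\,\sinh v$, it becomes $(\cosh\beta\,\cosh v)^{-d/2}$. Moreover,
$$\frac{du}{dv}=\frac{\cosh\beta\,\cosh v}{\cosh u}\in[1,\cosh\beta].$$
Since $\cosh\beta=(1+\kappa)/(2\sqrt\kappa)$, both bounds follow.

(iii) Taylor expansion of $\log\cosh$, with $\sum_j\ell_j=0$, gives uniformly in $u$
$$\prod_j\cosh(u+\ell_j)^{-1/2}=\cosh(u)^{-d/2}\Big(1-\frac{|\ell|^2}{4\cosh^2u}+O(|\ell|^3)\Big).$$
Integration by parts gives $\int\cosh^{-d/2-2}=\frac d{d+2}\int\cosh^{-d/2}$. This proves the expansion of $\Xi$.

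Next, put $y=\log|a\theta|=\sum_j\ell_j\theta_j^2+O(|\ell|^2)$. Then
$$\Big(\frac{1+e^y}2\Big)^{-d}=e^{-dy/2}\cosh(y/2)^{-d},\qquad\int y^2\,d\theta=\frac{2|\ell|^2}{d(d+2)}+O(|\ell|^3).$$
Hence $\Xi(a)-A_1(a)=|\ell|^2/(4(d+2))+O(|\ell|^3)$.

Finally,
$$1-A_\infty(a)=d\int\Big(\sum_j\ell_j\theta_j^2\Big)_+d\theta+O(|\ell|^2).$$
The quadratic form has mean zero, so this integral is half of its $L^1$ norm. That norm is comparable to $|\ell|$. ∎

## B Embedding Flat Tori

Choose a basis matrix $E$ with $\Lambda=E\mathbb Z^d$, as a Borel function of $\Lambda$. Let $Q=E^\top E$, and let $\delta$ be half of its smallest eigenvalue.

The matrices $mm^\top$ with $m\in\mathbb Z^d$ generate a convex cone that is dense in the positive semidefinite cone. This cone therefore contains every positive definite matrix, including $Q-\delta I$. By Carathéodory's theorem, $Q-\delta I$ has nonnegative coordinates in some basis of the symmetric matrices that consists of $d(d+1)/2$ such generators. There are countably many of these bases. Using the first suitable one in a fixed enumeration makes the choice Borel.

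Add the $d$ standard basis vectors, each with weight $\delta$. We obtain $Q=\sum_lw_lm_lm_l^\top$ with $w_l\ge0$ and $d(d+3)/2$ terms. Define
$$\iota_\Lambda(Ey)=\Big(\frac{\sqrt{w_l}}{2\pi}\,e^{2\pi i\,m_l\cdot y}\Big)_l\in\mathbb C^{d(d+3)/2},\qquad y\in\mathbb R^d/\mathbb Z^d .$$
The standard basis vectors make this map injective. It pulls the Euclidean metric back to $\sum_lw_l(m_l\cdot dy)^2=|E\,dy|^2$, so it is an isometric embedding of $\mathbb R^d/\Lambda$.

The map is real-analytic. The squared distance from any fixed point is then a nonconstant analytic function on the torus, and its level sets have measure zero. Hence distance ties occur with probability zero.
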